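# The Memory Cost of Zap

Claude

*Autonomous unpublished manuscript*

## Abstract

Zap stochastic approximation solves a $d$-dimensional root finding problem with optimal asymptotic covariance, and needs only an invertible Jacobian. It stores a matrix to do so. Meyn's Zap Zero algorithm stores just $3d$ numbers. In exchange it depends on a second time-scale, and it relaxes at a rate of order $\sigma^2$, where $\sigma$ is the smallest singular value of the Jacobian.

This paper shows how far these costs can be reduced by any smooth, possibly nonlinear, stochastic approximation algorithm. There are two main conclusions.

**1.** For $d\ge4$, optimal covariance on every nonsingular problem requires dimension $3d$. Not one scalar can be removed from Zap Zero, although $3d-1$ suffices for a finite covariance.

**2.** The other two costs persist up to a sharp quadratic threshold. Below dimension $d(d+3)/2$, every algorithm that is stable on all nonsingular problems has worst-case relaxation rate $O(\sigma^2)$. If it uses a single time-scale, its covariance is also infinite on some problem. In dimension $d(d+3)/2$, a new Gram–Schmidt version of Zap has rate $1$ and finite covariance on every problem. Optimal covariance on a single time-scale requires exactly $d^2+d$.

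## 1 Introduction

The subject of this paper is the simplest problem in stochastic approximation (SA). We observe i.i.d. pairs $\xi_n=(A_n,b_n)\in\mathbb R^{d\times d}\times\mathbb R^d$ with mean $(A,b)$, and we seek the root $\theta^*=A^{-1}b$ of

$$\bar f(\theta)=\mathsf E[f_n(\theta)],\qquad f_n(\theta)=A_n\theta-b_n .$$

The benchmark for the covariance of $\sqrt n(\theta_n-\theta^*)$ is the Polyak–Ruppert matrix

$$\Sigma^{\sf PR}=A^{-1}\operatorname{Cov}(f_n(\theta^*))A^{-\intercal}.$$

Averaging attains this benchmark when $A$ is Hurwitz [14]. In off-policy reinforcement learning $A$ need not be Hurwitz, so we ask for algorithms that work whenever $A$ is invertible.

One such algorithm is Zap Zero, from Section 5 of Meyn [10]. For linear data, and with its design matrix set to the identity, it reads

$$
\begin{aligned}
\theta_{n+1}&=\theta_n-\alpha_{n+1}[\theta_n+A_{n+1}^\intercal w_n],\\
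w_{n+1}&=w_n-\beta_{n+1}[A_{n+1}z_n+b_{n+1}],\\
z_{n+1}&=z_n-\beta_{n+1}[z_n-A_{n+1}^\intercal w_n],
\end{aligned}\tag{1}
$$

where $\alpha_n/\beta_n\to0$. The need for dimension $3d$ is raised in [10], where it is explained that one natural way of eliminating $z_n$ brings back a matrix recursion. We ask whether any other design does better.

### 1.1 The fine print

**1.** Memory is the dimension of the state. Updates are continuously differentiable in the state, so several numbers cannot be packed into the digits of one.

**2.** Time enters only through one or two step-size sequences. Restarts and growing batches are not covered.

**3.** Stability means that the mean flow has a unique equilibrium, with a stable linearization. This is weaker than the global stability normally assumed. Covariance and relaxation rate are those of the linearization.

**4.** All lower bounds use a fixed list of $d^2+d+1$ samples, each with $[A_n,b_n]$ of rank one. Every rank-one matrix has the temporal difference form $\psi\,[(\gamma\psi'-\psi)^\intercal,\,-c]$. The bounds therefore apply to algorithms designed only for off-policy TD data, as well as to those designed for nonlinear or Markovian problems.

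### 1.2 Background

Stochastic Newton–Raphson goes back to Ruppert [15], and its two time-scale form, Zap, to Devraj and Meyn [3]. Stabilization through an auxiliary vector and a transpose is the idea behind gradient TD learning [17]. These works and [10] supply upper bounds on memory. The recent sequel [8] concerns the other topic of [10], optimistic training. We know of no earlier lower bound on the state dimension required for a given asymptotic covariance.

There is a substantial literature on memory measured in bits, including lower bounds for regression [2, 16] and convex optimization [7]. Those results cover arbitrary algorithms and give orders of magnitude at a prescribed accuracy. Ours cover a narrower class and give exact thresholds. The study of a stationary iteration through its characteristic polynomial is in the spirit of Arjevani, Shalev-Shwartz and Shamir [1].

Two ideas come from the theory of matrix spaces. The first is that an affine space of invertible real matrices has dimension at most $d(d-1)/2$; see Meshulam [9]. The second is degeneration to a subspace fixed by the triangular group, as used by Draisma, Kraft and Kuttler [4] and by Omladič and Šivic [13]. It gives Lemma 4.1, a real analogue of a bound of Loewy and Radwan [6]. We prove the versions that we need.

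### 1.3 Overview

Section 2 defines the class of algorithms and states the two theorems. Section 3 contains the upper bounds.

The lower bounds rest on one observation, developed in Section 4. A mean flow is linear in the law of the data, so a small state must serve as the equilibrium for a large affine space of problems. Section 5 derives the quadratic thresholds from this. Section 6 derives the bound $3d$, with one borderline case postponed to the Appendix.

## 2 Stochastic Approximation with Limited Memory

### 2.1 What is an algorithm?

A *problem* is a finitely supported law for $\xi_n$ whose mean matrix $A$ is invertible. An *algorithm of dimension $N$* is a recursion

$$
\begin{aligned}
x^s_{n+1}&=x^s_n+\alpha_{n+1}H^s(x_n,\xi_{n+1}),\\
x^f_{n+1}&=x^f_n+\beta_{n+1}H^f(x_n,\xi_{n+1}),
\end{aligned}
\qquad\theta_n=h(x^s_n),\tag{2}
$$

with $\alpha_n=1/n$ and $\beta_n=n^{-\rho}$, $\frac12<\rho<1$. Constant gains are absorbed in $H=(H^s,H^f)$.

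The state $x=(x^s,x^f)$ lies in a product of two smooth manifolds, not necessarily connected, of total dimension $N$. On a manifold, (2) is read in a chart, and terms of second order in the step-size are allowed. The read-out $h$ is $C^1$. The update $H$ is $C^1$ in $x$, and its dependence on $\xi$ is arbitrary. The algorithm has a *single time-scale* if the fast variable $x^f$ is absent.

**Stability.** The mean flow has vector field $F(x)=\mathsf E[H(x,\xi_n)]$. At a zero $x^*$ of $F$, write

$$
J=\partial_xF(x^*)=\begin{bmatrix}J_{ss}&J_{sf}\\J_{fs}&J_{ff}\end{bmatrix},
\qquad S=J_{ss}-J_{sf}J_{ff}^{-1}J_{fs}.
$$

With a single time-scale, $S=J$. The algorithm is *universally stable* if the following hold for every problem.

**(U1)** $F$ has exactly one zero $x^*$, and the read-out at $x^*$ is $\theta^*$.

**(U2)** $J_{ff}$ and $S$ are Hurwitz.

These are the counterparts of (SA3) and (SA4) in [10], without global attraction. The relaxation rate is

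$$\operatorname{gap}=\min\{-\operatorname{Re}\lambda:\ \lambda\text{ an eigenvalue of }J_{ff}\text{ or }S\}.$$

**Covariance.** Let $C=[C_s,0]$ be the derivative of the read-out at $x^*$, and set

$$
g(t)=C_se^{St}\,[\,I,\ -J_{sf}J_{ff}^{-1}\,],\qquad
\Sigma=\int_0^\infty e^t\,g(t)\operatorname{Cov}(H(x^*,\xi_n))\,g(t)^\intercal\,dt .\tag{3}
$$

This is the covariance in the Central Limit Theorem for $\sqrt n(\theta_n-\theta^*)$; see [5] and [11, Thm. 1]. That theorem assumes, among other things, that $S+\frac12I$ is Hurwitz. We do not assume this. We take (3) as the definition, and call $\Sigma$ infinite if the integral diverges.

Let $E=\operatorname{diag}(I,0)$ be the projection on the slow variables. Block elimination shows that the Laplace transform of $g$ is $C(sE-J)^{-1}$.

### 2.2 How much memory is needed?

**Theorem 2.1.** *The smallest dimension of a universally stable algorithm with the stated property is as follows.*

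| | Single time-scale | Two time-scales allowed |
|---|---|---|
| $\Sigma$ finite for every problem | $d(d+3)/2$ | $3d-2$ or $3d-1$ |
| $\Sigma=\Sigma^{\sf PR}$ for every problem | $d^2+d$ | $3d$, for $d\ge4$ |

*For $d\le3$ the last entry is $3d-1$ or $3d$.*

**Theorem 2.2.** *(i) Consider any universally stable algorithm with $N<d(d+3)/2$, on one or two time-scales. There is a constant $c$, and a family of problems with a common finite support, along which*

$$\sigma_{\min}(A)\to0\qquad\text{and}\qquad\operatorname{gap}\le c\,\sigma_{\min}(A)^2 .$$

*(ii) Zap Zero satisfies $\operatorname{gap}\ge\min\{\sigma_{\min}(A)^2,\frac12\}$ for every problem.*

*(iii) There is a universally stable algorithm with $N=d(d+3)/2$ and $\operatorname{gap}=1$ for every problem.*

Thus additional memory does not improve the exponent of Zap Zero until about half of a matrix is stored. At that point the dependence on $\sigma_{\min}(A)$ disappears.

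## 3 Four Algorithms

This section proves the upper bounds in Theorem 2.1, and parts (ii) and (iii) of Theorem 2.2.

### 3.1 Zap and Zap Zero

The single time-scale form of Zap has dimension $d^2+d$:

$$
\theta_{n+1}=\theta_n-\alpha_{n+1}\hat A_n^{-1}f_{n+1}(\theta_n),\qquad
\hat A_{n+1}=\hat A_n+\alpha_{n+1}[A_{n+1}-\hat A_n].
$$

On the state space where $\hat A$ is invertible, its only equilibrium is $(\theta^*,A)$. There $J=-I$, and (3) gives $\Sigma=\Sigma^{\sf PR}$.

For Zap Zero (1), the only equilibrium is $\theta=-z=\theta^*$, $w=A^{-\intercal}z$. We have

$$
J_{ff}=\begin{bmatrix}0&-A\\A^\intercal&-I\end{bmatrix},\qquad S=-I,\qquad g(t)=e^{-t}[\,I,\,-A^{-1},\,I\,].
$$

The eigenvalues of $J_{ff}$ solve $\lambda^2+\lambda+\sigma^2=0$, with $\sigma$ a singular value of $A$. This gives (U2) and Theorem 2.2 (ii). Substitution gives $g(t)H(x^*,\xi_n)=-e^{-t}A^{-1}f_n(\theta^*)$, so $\Sigma=\Sigma^{\sf PR}$.

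### 3.2 One variable fewer

If the covariance need only be finite, one scalar can be saved. Write $A=[a,\check A]$, where $a$ is the first column, and $\theta=(\theta^1,\check\theta)$. The fast variables are $z\in\mathbb R^{d-1}$ and $w\in\mathbb R^d\setminus\{0\}$. With $P_w$ the orthogonal projection on $w^\perp$, consider

$$
\begin{aligned}
\tfrac d{dt}\theta^1&=-w^\intercal\bar f(\theta),&\qquad \tfrac d{dt}z&=-z+\check A^\intercal w,\\
\tfrac d{dt}\check\theta&=-z,&\tfrac d{dt}w&=P_w(\bar f(\theta)-\check Az)+(1-w^\intercal a)w .
\end{aligned}
$$

The right side is affine in $(A,b)$. Substituting samples therefore gives an algorithm of dimension $3d-1$ with this mean flow.

**Proposition 3.1.** *This algorithm is universally stable, and $\Sigma$ is always finite.*

*Proof.* At an equilibrium, $z=0$ and $\check A^\intercal w=0$. The two terms in the equation for $w$ are orthogonal, so $w^\intercal a=1$ and $P_w\bar f=0$. Together with $w^\intercal\bar f=0$, this gives $\theta=\theta^*$ and $w=A^{-\intercal}e_1$.

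Write a perturbation of $w$ as $\omega+\tau w$ with $\omega\perp w$. The fast linearization is

$$\dot z=-z+\check A^\intercal\omega,\qquad\dot\omega=-\check Az,\qquad\dot\tau=-\tau-a^\intercal\omega .$$

Since $\check A$ maps $\mathbb R^{d-1}$ bijectively onto $w^\perp$, this is stable by the calculation in Section 3.1.

For a frozen perturbation $\delta\theta$, the linearized fast equilibrium satisfies $\check Az=P_wA\,\delta\theta$. Hence $z=\delta\check\theta+v\,\delta\theta^1$ for a fixed vector $v$. Also $w^\intercal A\,\delta\theta=\delta\theta^1$. So $S$ is triangular with diagonal entries $-1$, and (3) converges. ∎

### 3.3 Half a Zap

Let $\mathsf{GS}$ denote Gram–Schmidt without normalization: each column is projected on the orthogonal complement of the preceding columns. Consider

$$
\begin{aligned}
\theta_{n+1}&=\theta_n-\alpha_{n+1}\hat A_n^{-1}f_{n+1}(\theta_n),\\
\hat A_{n+1}&=\mathsf{GS}\big(\hat A_n+\alpha_{n+1}[A_{n+1}-\hat A_n]\big).
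\end{aligned}\tag{4}
$$

The pseudo-inverse is used if a column of $\hat A_n$ vanishes, which we show happens only finitely often. Orthogonalization after each step is familiar from eigenvector estimation [12].

The gain evolves on the set $\mathcal O$ of matrices with nonzero orthogonal columns. This is diffeomorphic to $O(d)\times(0,\infty)^d$, so $N=d+d(d+1)/2=d(d+3)/2$.

**Proposition 3.2.** *The algorithm (4) is universally stable, and every eigenvalue of $J$ equals $-1$. Hence $\operatorname{gap}=1$ and $\Sigma$ is finite. Moreover, $\theta_n\to\theta^*$ almost surely from every initial condition.*

*Proof.* Let $\mathcal N$ be the space of strictly upper triangular matrices. The map $(G,U)\mapsto GU$ is a diffeomorphism from $\mathcal O\times(I+\mathcal N)$ onto the invertible matrices, and $\mathsf{GS}(GU)=G$. So the derivative of $\mathsf{GS}$ at $G\in\mathcal O$ is the projection $\Pi_G$ on the tangent space $T_G\mathcal O$ along $G\mathcal N$.

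The mean flow of the gain is $\dot G=\Pi_G[A-G]$. It vanishes exactly when $A\in G(I+\mathcal N)$, that is, when $G=\mathsf{GS}(A)$. This gives (U1).

Write $A=GU$ at the equilibrium. For $G'\in\mathcal O$,

$$A-G'=(G-G')U+G'(U-I),$$

and $\Pi_{G'}$ annihilates the last term. The linearization is therefore $\delta\mapsto-\Pi_G[\delta U]$. Identify $T_G\mathcal O$ with $\mathbb R^{d\times d}/G\mathcal N$. Right multiplication by $U$ is unipotent and preserves $G\mathcal N$, so all eigenvalues of the linearization are $-1$. The full Jacobian is block triangular, and its other diagonal block is $-G^{-1}A=-U$.

For convergence, fix a sample path on which the averages of $\xi_n$ converge to $(A,b)$. Let $g_n$ be column $i$ of $\hat A_n$, and let $P_n$ project on the orthogonal complement of the preceding columns. Then $g_n$ is bounded, and

$$g_{n+1}=y_n-r_n,\qquad y_n=(1-\alpha_{n+1})g_n+\alpha_{n+1}A_{n+1}e_i,\qquad r_n=(I-P_{n+1})y_n .$$

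Suppose, by induction on $i$, that the preceding columns converge to those of $G$, with increments $O(\alpha_n)$. Then $P_n$ converges to a limit $P$, also with increments $O(\alpha_n)$. Since $g_n=P_ng_n$, we get $r_n=O(\alpha_n)$ and $Pr_n=(P-P_{n+1})r_n=o(\alpha_n)$. Thus $Pg_n$ is a running average of $PA_ne_i+o(1)$. Since $g_n-Pg_n\to0$, we obtain $g_n\to PAe_i=Ge_i$, with increments $O(\alpha_n)$. This proves $\hat A_n\to G$.

The error $\tilde\theta_n=\theta_n-\theta^*$ satisfies

$$\tilde\theta_{n+1}=\tilde\theta_n-\alpha_{n+1}(M_{n+1}\tilde\theta_n+\epsilon_{n+1}),$$

where $M_n$ and $\epsilon_n$ are bounded and have Cesàro limits $U$ and $0$. Fix an integer $L$ with $\|e^{-U\log L}\|<\frac12$. The sums of $\alpha_j(M_j-U)$ and of $\alpha_j\epsilon_j$ over subintervals of $[n,Ln]$ tend to zero uniformly. Summation by parts and Gronwall's inequality give, uniformly for $n\le j\le Ln$,

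$$\tilde\theta_j=e^{-U\log(j/n)}\tilde\theta_n+o(1)(1+\|\tilde\theta_n\|).$$

Iteration along the powers of $L$ gives $\tilde\theta_n\to0$. ∎

## 4 What an Algorithm Cannot Remember

From here on we fix a universally stable algorithm of dimension $N$. Matrix norms are spectral norms. The following fact is proved in Appendix A.

**Lemma 4.1.** *There is a constant $c_d\ge2$ such that the following holds for every subspace $V\subset\mathbb R^{d\times d}$ of codimension $k$. If $k\le d-1$, then $V$ contains a matrix of norm at most $c_d$ with $d$ distinct real eigenvalues of modulus greater than $1$. If $k\le2d-3$, the same holds with at least $d-1$ such eigenvalues.*

### 4.1 Test problems

Identify $\xi$ with the $d\times(d+1)$ matrix $[A,b]$. The rank-one matrices $R\,e_ie_j^\intercal$, together with $-R\,\mathbf 1\mathbf 1^\intercal$, are the vertices of a simplex with centroid zero. Take $R$ so large that its interior $\Delta$ contains all $(A,b)$ with $\|A\|\le2(1+c_d)$ and $\|b\|\le4(1+c_d)$.

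Each $\xi\in\Delta$ is the mean of a unique law on the vertices. When $A$ is invertible we call this law a *test problem*. Its weights are positive and affine in $\xi$, so its mean flow has the form

$$F(x,\xi)=F_0(x)+B(x)\xi .\tag{5}$$

At each vertex, this affine function agrees with $H(x,\xi)$. Nonlinear processing of a sample is therefore of no help on test problems.

Since $\det J=\det J_{ff}\det S\ne0$, the implicit function theorem and (U1) show that the equilibrium $x^*(\xi)$ is $C^1$, with derivative $-J^{-1}B$. Choose a *base point* $\xi^\circ=(A^\circ,b^\circ)$ that maximizes the rank of this derivative over the open set

$$\{\|A-I\|<\tfrac12,\ \|b\|<1\}.$$

Let $x^\circ$ be its equilibrium and $\theta^\circ$ its root, so that $\|\theta^\circ\|<2$. We work in a product chart at $x^\circ$, and evaluate $B$ and $C$ there. Define

$$Y=\operatorname{range}B,\qquad\Lambda(A,b)=b-A\theta^\circ .$$

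Differentiating the identity $h(x^*(\xi))=A^{-1}b$ at $\xi^\circ$ gives $-CJ^{-1}B=(A^\circ)^{-1}\Lambda$. Hence $\ker B\subset\ker\Lambda$, which means that

$$\ker B=\{(X,X\theta^\circ):X\in V\}$$

for a subspace $V\subset\mathbb R^{d\times d}$. Its codimension $k$ satisfies

$$d+k=\dim Y\le N.\tag{6}$$

Informally, the equilibrium records $\theta^*$ and $k$ further facts about $A$.

Put $\mathcal L=A^\circ+V$. For $A\in\mathcal L$, let $J(A)=\partial_xF(x^\circ,(A,A\theta^\circ))$. This is affine in $A$ by (5). Call $A\in\mathcal L$ *admissible* if it is invertible and $\|A\|<2(1+c_d)$. The admissible matrices form a nonempty open subset of $\mathcal L$, and each defines a test problem with mean $(A,A\theta^\circ)$.

**Lemma 4.2.** *(i) For admissible $A$, the equilibrium is $x^\circ$ and the Jacobian is $J(A)$. Moreover,*

$$\det(-J(A))>0,\qquad-CJ(A)^{-1}B=A^{-1}\Lambda .\tag{7}$$

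*(ii) If $A\in\mathcal L$ is singular, then so is $J(A)$.*

*(iii) There is a subspace $T\subset\mathbb R^N$ of dimension $d+k$ such that $CT=\mathbb R^d$, and $J(A)T\subset Y$ for all $A\in\mathcal L$.*

*Proof.* (i) The mean $(A,A\theta^\circ)$ differs from $\xi^\circ$ by an element of $\ker B$. So $x^\circ$ is an equilibrium, and by (U1) it is the only one. The sign of the determinant follows from (U2). The identity follows by differentiating the read-out, as above.

(ii) The polynomial identity $-AC\operatorname{adj}(J(A))B=\det J(A)\,\Lambda$ holds for admissible $A$, and hence on all of $\mathcal L$. If $A$ is singular, the left side has rank less than $d$, while $\Lambda$ has rank $d$.

(iii) By maximality, the derivative of $x^*$ has constant rank near $\xi^\circ$. The constant rank theorem shows that a neighborhood of $\xi^\circ$ is mapped onto a $C^1$ submanifold $\mathcal X$ of dimension $d+k$. Let $T$ be its tangent space at $x^\circ$. For $A\in\mathcal L$ near $A^\circ$, the range of the derivative of $x^*$ is $T=J(A)^{-1}Y$. The inclusion $J(A)T\subset Y$ extends to $\mathcal L$ because $J$ is affine. Finally, (7) gives $CT=\mathbb R^d$. ∎

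### 4.2 Covariance in the frequency domain

For admissible $A$, define the transfer function $G(s)=C(sE-J(A))^{-1}B$. It is the Laplace transform of $g(t)B$, so $G(s)=O(1/s)$ as $s\to\infty$.

**Lemma 4.3.** *Let $A$ be admissible.*

*(i) If $\Sigma$ is finite, every pole of $G$ has real part less than $-\frac12$.*

*(ii) If $\Sigma=\Sigma^{\sf PR}$, then $g(t)B=e^{-t}A^{-1}\Lambda$. Equivalently, $G(s)=A^{-1}\Lambda/(s+1)$.*

*Proof.* The covariance $\Sigma_\xi$ of a sample is positive definite, and $\operatorname{Cov}(H(x^\circ,\xi_n))=B\Sigma_\xi B^\intercal$. So $\Sigma$ is finite exactly when the exponential polynomial $e^{t/2}g(t)B$ is square integrable. This gives (i).

Put $D=A^{-1}\Lambda$. Then $\Sigma^{\sf PR}=D\Sigma_\xi D^\intercal$, and $\int_0^\infty g(t)B\,dt=D$ by (7). Expanding the square gives

$$\Sigma-\Sigma^{\sf PR}=\int_0^\infty e^t\,[g(t)B-e^{-t}D]\,\Sigma_\xi\,[g(t)B-e^{-t}D]^\intercal dt ,$$

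which implies (ii). ∎

Part (ii) says that an optimal algorithm must respond to its data exactly as the Newton–Raphson flow does.

### 4.3 Crossing a singularity

A *segment* is a family $A(t)=A^\circ(I+tX)$, $|t|<1$, with $A^\circ X\in V$ and $\|X\|\le c_d$. All its points are admissible, except for finitely many singular ones. Along a segment, put

$$p(s,t)=\det\big(sE-J(A(t))\big).$$

This polynomial has total degree at most $N$.

**Proposition 4.4.** *Suppose that $\Sigma$ is finite for all test problems, and that some segment contains $\ell$ singular points. Then $N\ge d+2\ell$. With a single time-scale, $\ell=0$.*

*Proof.* Let $G_b(s,t)$ be the $d\times d$ block of $G$ that acts on $b$. By (7), $G_b(0,t)=A(t)^{-1}$. Schur's determinant formula shows that $p\det G_b$ is a polynomial. We may therefore write, in lowest terms over $\mathbb R[s,t]$,

$$\det G_b(s,t)=\frac{\nu(s,t)}{c(t)\,m(s,t)},$$

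where $cm$ divides $p$, and $m$ has no nonconstant factor depending on $t$ alone. Since $\det G_b$ is nonzero and is $O(s^{-d})$, the degree of $m$ in $s$ is at least $d$.

For all but finitely many $t$, the polynomials $\nu(\cdot,t)$ and $m(\cdot,t)$ have no common root. For such admissible $t$, the roots of $m(\cdot,t)$ are poles of $G$, so they lie in $\operatorname{Re}s<-\frac12$. For no $t$ is $m(\cdot,t)$ identically zero. Hurwitz's theorem on limits of zero-free analytic functions now gives

$$m(0,t)\ne0\qquad\text{for all }|t|<1.\tag{8}$$

By Lemma 4.2, $p(0,t)$ is positive at admissible points and zero at singular points. Each of these zeros has order at least two. By (8), they are zeros of the same order of $(p/m)(0,t)$, a nonzero polynomial of degree at most $N-d$. Hence $N-d\ge2\ell$.

With a single time-scale, $p$ is monic in $s$, so $c$ is a nonzero constant. The identity $\nu(0,t)\det A(t)=c\,m(0,t)$ and (8) then show that $A(t)$ is never singular. ∎

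## 5 Trouble Below Half a Matrix

Suppose that $N<d(d+3)/2$. By (6), $k<d(d+1)/2$, so $(A^\circ)^{-1}V$ contains a nonzero symmetric matrix $X$. Scale it so that $\|X\|=2$ and $-2$ is an eigenvalue. The resulting segment is singular at $t=\frac12$, and for $t$ near $\frac12$,

$$|t-\tfrac12|\le\sigma_{\min}(A(t))\le3|t-\tfrac12| .\tag{9}$$

**Proof of the single time-scale bounds in Theorem 2.1.** If $\Sigma$ is always finite, Proposition 4.4 forbids the segment just constructed. Hence $N\ge d(d+3)/2$.

If $\Sigma$ is always optimal, take $t=0$ in Lemma 4.3 (ii). With a single time-scale this gives $CB=A^{-1}\Lambda$ for all admissible $A$. The left side does not depend on $A$, and $\Lambda$ is onto. So $V=\{0\}$, and (6) gives $N\ge d^2+d$. ∎

**Proof of Theorem 2.2 (i).** Use the segment in (9). Put $M(t)=J_{ff}(A(t))$ if this matrix is singular at $t=\frac12$, and put $M(t)=S(A(t))$ otherwise. In either case $M$ is analytic near $\frac12$, singular at $\frac12$ by Lemma 4.2 (ii), and Hurwitz at all other nearby $t$.

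Take a closed disc about zero that contains no other eigenvalue of $M(\frac12)$. Let $\tau(t)$ be the sum of the eigenvalues of $M(t)$ in this disc:

$$\tau(t)=\frac1{2\pi i}\oint\lambda\,\operatorname{tr}(\lambda I-M(t))^{-1}\,d\lambda .$$

Near $\frac12$ this function is real analytic and nonpositive, and $\tau(\frac12)=0$. Its derivative therefore vanishes at $\frac12$, and $\tau(t)=O((t-\frac12)^2)$.

The disc contains at least one eigenvalue of $M(t)$, and for $t\ne\frac12$ all of them have negative real part. Hence $\operatorname{gap}\le-\tau(t)$, and (9) completes the proof. ∎

## 6 Nothing to Spare in Zap Zero

We now allow two time-scales. Apply Lemma 4.1 to $(A^\circ)^{-1}V$. Each real eigenvalue $\lambda$ of $X$ with $|\lambda|>1$ gives a singular point $t=-1/\lambda$ on the segment. If $\Sigma$ is always finite, Proposition 4.4 yields

$$k\le d-1\ \Longrightarrow\ N\ge3d,\qquad\qquad k\le2d-3\ \Longrightarrow\ N\ge3d-2 .\tag{10}$$

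If $k\ge2d-2$, then $N\ge3d-2$ by (6). This proves the lower bound for finite covariance in Theorem 2.1.

The algorithm of Section 3.2 escapes the bound $3d$ by recording one row of $A^{-1}$, so that $k=d$. We must show that an optimal algorithm cannot escape in a similar way. *For the rest of this section and in Appendix B, assume that $\Sigma=\Sigma^{\sf PR}$ for all test problems.*

**Lemma 6.1.** *For admissible $A$, every $v\in T$, and every $u\in\mathbb R^{d\times(d+1)}$,*

$$-ACJ(A)^{-1}(Ev+Bu)=ACv+\Lambda u .\tag{11}$$

*Proof.* Write $J=J(A)$. By (7), it suffices to show that $-CJ^{-1}Ev=Cv$.

By Lemma 4.2 (iii), $Jv=-Bu'$ for some $u'$. Then $Cv=A^{-1}\Lambda u'$ by (7), and $sEv=(sE-J)v-Bu'$. Lemma 4.3 (ii) gives

$$s\,C(sE-J)^{-1}Ev=Cv-\frac{Cv}{s+1}=\frac{s\,Cv}{s+1}.$$

Divide by $s$ and let $s\to0$. ∎

Define

$$T_1=\{v\in T:Ev\in Y\},\qquad Z=CT_1 .$$

**Proposition 6.2.** *If $N\le3d-1$, then $N=3d-1$, $k=d$, and*

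$$\dim Z=1,\qquad V=\{X:XZ=0\},\qquad\dim(T/T_1)=d-1 .$$

*Proof.* For $v\in T_1$, choose $u$ with $Ev+Bu=0$. By (11), $ACv=-\Lambda u$ for all admissible $A$. So every member of $V$ vanishes on $Z$. Writing $z=\dim Z$, we obtain $k\ge dz$.

The map $C$ induces a surjection $T/T_1\to\mathbb R^d/Z$. The map $E$ induces an injection $T/T_1\to\mathbb R^N/Y$. Hence

$$d-z\le\dim(T/T_1)\le N-d-k .\tag{12}$$

With $N\le3d-1$, these bounds give $dz\le k\le d-1+z$. By (10) we have $k\ge d$, so $z\ge1$. The inequality $dz\le d-1+z$, together with $z\le d$, then forces $z=1$ and $k=d$. Equality must hold throughout (12), with $N=3d-1$. Finally, $V$ is contained in $\{X:XZ=0\}$ and has the same codimension. ∎

Only one candidate remains: an algorithm of dimension $3d-1$ whose equilibrium records the action of $A$ on a single vector. For $d=1$ it exists, and is Zap itself. In higher dimensions there is a topological obstruction.

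**Proposition 6.3.** *If $d\ge4$, then $N\ne3d-1$.*

The idea is that the unrecorded $(d-1)\times(d-1)$ block of $A$ must occur twice in $J(A)$, to keep the sign of the determinant fixed. In Zap Zero the second copy of $A$ is transposed. Here it cannot be, and two untransposed copies are incompatible with stability. The proof is in Appendix B.

Propositions 6.2 and 6.3 complete the proof of Theorem 2.1.

## 7 Conclusions and Open Questions

Within the class (2), Zap Zero has the least possible dimension for $d\ge4$. Its second time-scale and its quadratic dependence on $\sigma_{\min}(A)$ cannot be removed with fewer than $d(d+3)/2$ variables. Several questions are left open.

**1.** The two time-scale threshold for finite covariance is determined only to within one variable. The same is true for optimal covariance when $d=2$ or $3$.

**2.** The constant in Theorem 2.2 (i) depends on the algorithm. It would be useful to know how it can improve with $N$ when the gains are bounded.

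**3.** Lemma 4.2 uses uniqueness of the equilibrium. We have not determined whether additional, unstable equilibria can reduce the memory required.

**4.** The algorithm (4) has been analyzed only for linear problems. Its behavior in Q-learning remains to be studied.

## Appendix

### A Subspaces with real spectrum

**Proof of Lemma 4.1.** Let $\ell=d$ in the first case and $\ell=d-1$ in the second. Call a subspace of codimension $k$ *bad* if none of its members has at least $\ell$ simple, nonzero, real eigenvalues. Having such eigenvalues is an open condition. So the bad subspaces form a compact subset of the Grassmannian, invariant under conjugation. Suppose that it is nonempty.

List the matrix units $E_{ab}=e_ae_b^\intercal$, $a\le b$, in order of decreasing $b-a$, as $U_1,U_2,\dots$. For $j<i$, the commutator $[U_i,U_j]$ lies in the span of $U_1,\dots,U_{i-1}$.

Let $V$ be bad, and invariant under commutators with $U_1,\dots,U_{i-1}$. The subspaces $e^{tU_i}Ve^{-tU_i}$ have the same two properties. Their Plücker coordinates are linear combinations of functions $t^me^{\lambda t}$ with $\lambda$ real, so these subspaces converge as $t\to\infty$. The limit is bad, and is invariant under commutators with $U_1,\dots,U_i$. By induction, some bad $V$ is invariant under commutators with all $E_{ab}$, $a\le b$.

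Its annihilator $W$ under the pairing $\operatorname{tr}(XX')$ has dimension $k$ and the same invariance. Invariance under the diagonal units implies that $W$ contains the diagonal part of each of its members. Hence the space $V_0$ of diagonal members of $V$ is the annihilator, among diagonal matrices, of the diagonal members of $W$.

Suppose that $X_{ii}=X_{jj}$ throughout $V_0$, for some $i\ne j$. Then $E_{ii}-E_{jj}\in W$. Taking commutators shows that $W$ contains each $E_{ab}$, $a<b$, for which $\{a,b\}$ meets $\{i,j\}$. There are $2d-3$ of these, so $k\ge2d-2$. Both hypotheses exclude this.

A generic member of $V_0$ therefore has distinct diagonal entries, and at least $d-1$ of them are nonzero. This is a contradiction in the second case.

Suppose next that $X_{ii}=0$ throughout $V_0$. Then $E_{ii}\in W$, and commutators give $d-1$ further units, so $k\ge d$. In the first case, therefore, a generic member of $V_0$ has distinct nonzero entries. This is again a contradiction.

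So no subspace is bad. In each $V$ choose a suitable matrix, scaled so that its $\ell$ eigenvalues have modulus greater than $1$. Nearby subspaces contain nearby matrices with the same property. Compactness of the Grassmannians gives a uniform bound $c_d$. ∎

### B The last dimension

**Proof of Proposition 6.3.** Suppose that $N=3d-1$, so that the conclusions of Proposition 6.2 hold. We put $J(A)$ in block triangular form. The bases in its domain and range may differ from each other, but they do not depend on $A$.

**Step 1. The induced map $\mathbb R^N/T\to\mathbb R^N/Y$ does not depend on $A$.**

Choose a complement $T_2$ to $T_1$ in $T$. By Proposition 6.2, both $E$ and $C$ are injective on $T_2$, and

$$\mathbb R^N=ET_2\oplus Y,\qquad\mathbb R^d=CT_2\oplus Z .$$

Fix $w\in\mathbb R^N$. Write $J(A)w=Ev(A)+Bu(A)$, where $v(A)\in T_2$ and $u(A)$ are affine in $A$. By (11),

$$-ACw=ACv(A)+\Lambda u(A)$$

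for admissible $A$, and hence on all of $\mathcal L$. Let $v'$ be the linear part of $v$. The quadratic terms give $XCv'(X)=0$ for all $X\in V$.

For $X$ in a dense subset of $V$ we have $\ker X=Z$. Then $Cv'(X)\in Z\cap CT_2=\{0\}$, so $v'(X)=0$. Thus $v'=0$, and $J(A)w$ is constant modulo $Y$.

**Step 2. The restriction to $T$.**

Every $\xi$ near $\xi^\circ$ is also a valid base point, so Proposition 6.2 applies to it. Hence, for $x$ on the equilibrium manifold $\mathcal X$ near $x^\circ$, the affine map $F(x,\cdot)$ has the same zero set as

$$\Phi(x,(A,b))=\begin{bmatrix}Ah(x)-b\\A\zeta(x)-y(x)\end{bmatrix},$$

for some vectors $\zeta(x)\ne0$ and $y(x)$.

These vectors may be chosen $C^1$ in $x$. Indeed, $B(x)$ is $C^1$ and has constant rank $2d$ on $\mathcal X$. So the zero set of $F(x,\cdot)$ varies in a $C^1$ manner, and so does the one-dimensional common kernel of its matrix directions.

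The linear part of $\Phi(x,\cdot)$ is onto $\mathbb R^{2d}$. It follows that $F(x,\xi)=M(x)\Phi(x,\xi)$ on $\mathcal X$, where $M$ is $C^1$ and $M(x^\circ)$ is an isomorphism from $\mathbb R^{2d}$ onto $Y$. Differentiate along $\mathcal X$ at $x^\circ$, with $\xi=(A,A\theta^\circ)$ and $A\in\mathcal L$ fixed. Since $\Phi(x^\circ,\xi)=0$,

$$J(A)|_T=M(x^\circ)\begin{bmatrix}AC\\A\,\partial\zeta-\partial y\end{bmatrix}.$$

Let $T_0=T\cap\ker C$, which has dimension $d$. Splitting off $T_0$ and using Step 1, we find that $J(A)$ is block triangular. Its diagonal blocks are

$$A,\qquad K(A)=(A\,\partial\zeta-\partial y)|_{T_0},\qquad\text{and a constant invertible matrix.}$$

**Step 3. The block $K$ contains a second copy of the unrecorded part of $A$.**

In suitable orthonormal bases for the domain and range of $A$, the members of $\mathcal L$ are

$$A=[\,ae_1,\ X\,],\qquad X=\begin{bmatrix}\eta^\intercal\\A'\end{bmatrix}.$$

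Here $a\in(\frac12,\frac32)$ is fixed, while $\eta\in\mathbb R^{d-1}$ and $A'\in\mathbb R^{(d-1)\times(d-1)}$ are free.

We have $K=XU+W$ for constant matrices $U$ and $W$, with $U$ of size $(d-1)\times d$. Choose the first basis vector of $T_0$ in $\ker U$. Then $K=[\,w,\ XU'+W'\,]$, with $w$ constant and $U'$ square. In particular, $\det K$ has degree at most $d-1$.

By (7), the product $\det A'\det K$ has a fixed nonzero sign on admissible matrices. Near the point $\eta=0$, $A'=\operatorname{diag}(1,\dots,1,0)$, the set $\{\det A'=0\}$ is a smooth hypersurface across which $\det A'$ changes sign. So $\det K$ vanishes on this piece of hypersurface.

The polynomial $\det A'$ is irreducible, and such a piece is Zariski dense in its zero set. Therefore $\det A'$ divides $\det K$. Comparing degrees gives $\det K=c\det A'$ with $c\ne0$.

The terms of top degree give $\det U'\det[w,X]=c\det A'$. Hence $U'$ is invertible, and $w$ is a nonzero multiple of $e_1$. A change of basis makes $U'=I$, so that

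$$K=\begin{bmatrix}w_1&*\\0&A'+W''\end{bmatrix},\qquad\det(A'+W'')=\det A'\quad\text{for all }A'.$$

The terms of degree $d-2$ give $\operatorname{tr}(\operatorname{adj}(A')W'')=0$ for all $A'$. Thus $W''=0$.

We conclude that $J(A)$ is block triangular, with two diagonal blocks equal to $A'$ and all others constant and invertible.

**Step 4. Two copies cannot be stable.**

Since $d\ge4$, we may take $\eta=0$ and $A'=\operatorname{diag}(Q,I)$ with $Q\in SO(3)$. These matrices $A$ are admissible. We obtain a smooth map $\mathcal J:SO(3)\to GL_N(\mathbb R)$, given by $Q\mapsto J(A)$.

Shrinking the off-diagonal blocks of Step 3 to zero shows that $\mathcal J$ is homotopic in $GL_N(\mathbb R)$ to

$$Q\mapsto P_1\operatorname{diag}(Q,Q,I)P_2,\tag{13}$$

with $P_1$ and $P_2$ constant.

In the original coordinates, on the other hand,

$$J=\begin{bmatrix}I&J_{sf}J_{ff}^{-1}\\0&I\end{bmatrix}\begin{bmatrix}S&0\\0&J_{ff}\end{bmatrix}\begin{bmatrix}I&0\\J_{ff}^{-1}J_{fs}&I\end{bmatrix}.$$

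Deform the outer factors linearly to $I$, and the middle factor linearly to $-I$. By (U2) the middle factor stays Hurwitz, so the product stays invertible. Hence $\mathcal J$ is homotopic to a constant.

These two homotopies are incompatible. The Cartan form $\Omega=\operatorname{tr}\big((P^{-1}dP)^{\wedge3}\big)$ on $GL_N(\mathbb R)$ is closed, is invariant under left and right translation, and is additive over diagonal blocks. Its pull-back by (13) is therefore $2\operatorname{tr}\big((Q^{-1}dQ)^{\wedge3}\big)$. This is a nonzero multiple of the volume form on $SO(3)$, because $\operatorname{tr}(L_1[L_2,L_3])\ne0$ for the standard basis of $\mathfrak{so}(3)$. So its integral is nonzero. By Stokes' theorem, the integral is zero for a map homotopic to a constant. ∎
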